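# ADMISSIBILITY OF AN EFFICIENT ESTIMATOR CAN END AT ANY SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

For every positive integer $N$, this paper constructs a one-parameter exponential family on the integers in which the sample mean is admissible under quadratic loss if and only if the sample size is at most $N$. A second family, whose variance at each value of the natural parameter differs from that of the first by an arbitrarily small relative error, has an admissible sample mean for every sample size. We also show that, in general smooth models, the fixed sample bound of Sato and Akahira for the minimax risk can be attained on any prescribed set of sample sizes and nowhere else.

## 1. Introduction

Let $V(\theta)$ be the reciprocal of the Fisher information. Sato and Akahira [8] drew two fixed sample conclusions from information inequalities, under regularity conditions. First, an unbiased estimator attaining the Cramér-Rao bound is admissible if the parameter space is $\boldsymbol R$ and $V$ has finite limits at $\pm\infty$. Second, the minimax risk for $n$ observations is at least $n^{-1}\liminf_{\theta\to\infty}V(\theta)$. The hypotheses on $V$ do not involve $n$.

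In a regular model, an estimator attaining the Cramér-Rao bound is the sample mean of an exponential family (Wijsman [10]). By Hodges and Lehmann [3], Girshick and Savage [2] and Karlin [6], it is admissible for every $n$ when the natural parameter space is $\boldsymbol R$. Brown and Hwang [1] gave a unified treatment of such results. Morton and Raghavachari [7] and Joshi [4] obtained partial converses of Karlin's theorem. In location families admissibility of the sample mean is known to depend on $n$, since for $n\ge3$ it forces normality under a moment condition (Kagan, Linnik and Rao [5]). We know of no earlier one-parameter exponential family in which it depends on $n$.

Our aim is to determine which sets of sample sizes can occur in the two conclusions. In Section 2 we find how much the information inequality can prove about admissibility, and the answer is free of $n$. In Section 3, which contains the main result, we show that admissibility itself can stop at any given $n$. In Section 4 we treat the bound for the minimax risk. Later work, such as Tsang [9] and Young [11], improves the size of bounds of this kind, whereas we ask when the bound is an equality.

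## 2. Admissibility: results free of the sample size

Let $X,X_1,\dots,X_n$ be i.i.d. with distribution $P_\omega(dx)\propto e^{\omega x}\mu(dx)$, where $\mu$ is nondegenerate and $\omega$ ranges over an open interval $(\omega_-,\omega_+)$. We estimate $\theta=E_\omega X$ under the loss $(a-\theta)^2$. The Fisher information about $\theta$ is $1/V$, where $V=\mathrm{Var}_\omega X=d\theta/d\omega$. In Sections 2 and 3 we regard $V$ as a function of $\omega$. Put $S=X_1+\dots+X_n$ and $\bar X_n=S/n$.

An estimator with finite risk can be written as $T=\bar X_n-h/n$, where $h=h(X_1,\dots,X_n)$ is square integrable. The function $H(\omega):=E_\omega h$ is smooth, $H'(\omega)=\mathrm{Cov}_\omega(S,h)$, and

$$n^2\{R(\omega,\bar X_n)-R(\omega,T)\}=2H'(\omega)-E_\omega h^2 .$$

Hence $\bar X_n$ is inadmissible if and only if some $h$, not a.s. zero, satisfies

$$E_\omega h^2\le 2H'(\omega)\qquad\text{for all }\omega. \tag{2.1}$$

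Indeed, $h/2$ then gives a strictly smaller risk everywhere. By rescaling $h$, the constant 2 in (2.1) may be replaced by any positive constant.

The information inequality $E_\omega h^2\ge H^2+(H')^2/(nV)$ turns (2.1) into

$$H^2+\frac{(H')^2}{nV}\le 2H'. \tag{2.2}$$

This is the inequality used in [3] and [8]. We consider the following conditions.

(2a) $\omega_+=\infty$ or $\liminf_{\omega\uparrow\omega_+}V(\omega)=0$.

(2b) $\omega_-=-\infty$ or $\liminf_{\omega\downarrow\omega_-}V(\omega)=0$.

**THEOREM 2.1.** (I) *If $\bar X_n$ is inadmissible, so is $\bar X_{n+1}$.*

(II) *If* (2a) *and* (2b) *hold, then $\bar X_n$ is admissible for every $n$.*

(III) *If* (2a) *or* (2b) *fails, then* (2.2) *has a nonzero $C^1$ solution for every $n$.*

PROOF. (I) Neither side of (2.1) changes when an observation not used by $h$ is added.

(II) By (2.1) and the Schwarz inequality,

$$H'\ge H^2/2,\qquad H^2\le E_\omega h^2\le 4nV. \tag{2.3}$$

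In particular $H$ is nondecreasing. Suppose that $H(\omega)>0$. To the right of $\omega$ we have $(1/H)'\le-1/2$, and $V$ is bounded away from zero. Therefore (2a) fails, and

$$H(\omega)\le 2/(\omega_+-\omega). \tag{2.4}$$

Thus (2a) implies $H\le0$. In the same way (2b) implies $H\ge0$. If $H\equiv0$, then (2.1) gives $h=0$ a.s.

(III) Suppose that $\omega_+<\infty$ and that $V$ is bounded away from zero on $[\omega_0,\omega_+)$. Then $H(\omega)=\varepsilon(\omega-\omega_0)_+^2$ satisfies (2.2) for small $\varepsilon>0$. The other end is symmetric. □

REMARKS. (i) Part (II) is the classical argument of [2] and [3]. For exponential families it contains Theorem 2.2 of [8], since $d\omega=d\theta/V$. By (III), the method goes no further.

(ii) By (I), the set of $n$ for which $\bar X_n$ is admissible is empty, or $\{1,\dots,N\}$, or the set of all positive integers. Exponential distributions give the first case and normal distributions the last. The next section gives all the others.

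## 3. Admissibility: dependence on the sample size

**THEOREM 3.1.** *Let $N\ge1$ be an integer and let $\delta>0$. There are two exponential families $\{P_\omega\}$ and $\{P^0_\omega\}$ with support $\boldsymbol Z$, with mean ranging over $\boldsymbol R$, and with a common natural parameter space $(-\infty,\omega_+)$, $\omega_+<\infty$, for which the following hold.*

(I) *In $\{P_\omega\}$, $\bar X_n$ is admissible if and only if $n\le N$.*

(II) *In $\{P_\omega^0\}$, $\bar X_n$ is admissible for every $n$.*

(III) *The variances satisfy $|V(\omega)/V^0(\omega)-1|\le\delta$ for all $\omega$. Moreover $V/V^0\to1$ and $V\to\infty$ as $\omega\uparrow\omega_+$.*

We define the families and then prove three lemmas. Put

$$Q=5^{N+1},\qquad D=\lceil 4+8\log(2Q)\rceil,\qquad L_m=\lceil (N+1)Q^m/m^2\rceil .$$

Take an integer $M\ge2N$ with $e^M\ge2e^D(2Q)^4$. Let $(m_k)_{k\in\boldsymbol Z}$ be the nondecreasing sequence which equals $M$ for $k<0$ and, for $k\ge0$, takes each integer value $m\ge M$ exactly $L_m$ times. We call $\{k\ge0:m_k=m\}$ *block $m$*. Define

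$$d_k=(N+1)Q^{m_k},\qquad g_k=m_kd_k,\qquad \gamma_k=\frac{1+1/m_k}{N+1}.$$

Starting from $x_0=0$ and $\sigma_0=0$, define for all $k\in\boldsymbol Z$

$$x_{k+1}=x_k+g_k,\qquad y_k=x_k+\gamma_kg_k,\qquad \tau_k=\sigma_k+\frac1{d_k},\qquad \sigma_{k+1}=\tau_k+\frac1{d_k}.$$

The points $x_k<y_k<x_{k+1}$ are integers. Since $\sum_mL_mQ^{-m}<\infty$, the limit $\omega_+:=\lim_{k\to\infty}\sigma_k$ is finite. The intervals $J_k:=[\tau_{k-1},\tau_k]$ cover $(-\infty,\omega_+)$.

Let $\varphi$ be the continuous convex function with $\varphi(0)=0$ and slope $\tau_k$ on $[x_k,x_{k+1}]$. Define

$$P_\omega(x)\propto w(x)e^{\omega x-\varphi(x)},\qquad x\in\boldsymbol Z,$$

where $w(x_k)=1$, $w(y_k)=e^{-2m_k}$, and $w(x)=e^{-Dm_k}/g_k$ at the remaining integers in $(x_k,x_{k+1})$. The family $\{P^0_\omega\}$ is defined in the same way, except that $w(y_k)=e^{-Dm_k}/g_k$. The *principal points* are the $x_k$ and the $y_k$ for $\{P_\omega\}$, and only the $x_k$ for $\{P^0_\omega\}$.

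The idea is as follows. At $\omega=\sigma_k$ almost all the mass is at $x_k$. Well inside a block, a sum of $n\le N$ principal points near $x_k$ either equals $nx_k$ or differs from it by at least a fixed fraction of $g_k$. This forces $H'(\sigma_k)$ to be very small compared with the average slope of $H$ on $J_k$. With one more observation, however,

$$Ny_k+y_{k-1}=(N+1)x_k+d_k\qquad\text{if } m_{k-1}=m_k, \tag{3.1}$$

and $d_k/g_k\to0$. This near coincidence supplies a function $H$ which increases steadily across $J_k$. In the language of additive combinatorics, the principal points of a block satisfy the additive relations of a coarse lattice up to order $N$, but not at order $N+1$.

Let $V_*(\omega)$ be the conditional variance of $X$ given $X\in\{x_l:l\in\boldsymbol Z\}$. It is the same for both families. We call $k$ *interior* if all $l$ with $|l-k|\le D+1$ lie in one block. For such $k$, let $B_k$ be the set of principal points in $[x_{k-D-1},x_{k+D+1}]$.

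**LEMMA 3.1.** *Both families have natural parameter space $(-\infty,\omega_+)$, and their means range over $\boldsymbol R$. There are constants $c,C>0$, depending only on $N$, such that in either family, for $\omega\in J_k$,*

$$P_\omega(x_k)\ge c,\qquad E_\omega(X-x_k)^4\le Cg_k^4, \tag{3.2}$$

$$V_*\ge cg_k^2e^{-m_k},\qquad |V-V_*|\le Cg_k^2e^{-2m_k}, \tag{3.3}$$

$$P_\omega(X\notin B_k)\le Ce^{-Dm_k}\qquad\text{if $k$ is interior.} \tag{3.4}$$

PROOF. For $\omega\in J_k$ put

$$\lambda(x)=\exp\{\omega(x-x_k)-\varphi(x)+\varphi(x_k)\},$$

so that $P_\omega(x)=w(x)\lambda(x)P_\omega(x_k)$. The function $\log\lambda$ is concave, has its maximum $0$ at $x_k$, and has slope $\omega-\tau_l$ on $[x_l,x_{l+1}]$. This slope is at most $-1/d_l$ for $l\ge k+1$ and at least $1/d_l$ for $l\le k-2$. Across each such interval, moving away from $x_k$, $\lambda$ therefore falls by a factor of at least $e^{m_l}$.

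Write $j=|l-k|$. Since $|m_l-m_k|\le j$ and $g_l\le(2Q)^jg_k$, on $[x_l,x_{l+1}]$ we have

$$\lambda(x)\le e^{-M(j-2)_+},\qquad |x-x_k|\le C(2Q)^jg_k,\qquad e^{-m_l}\le e^je^{-m_k}.$$

The total weight $w$ in $(x_l,x_{l+1})$ is at most $2e^{-2m_l}$, and that of the nonprincipal points there is at most $e^{-Dm_l}$. By the choice of $M$,

$$\sum_{j\ge0}e^{-M(j-2)_+}e^{Dj}(2Q)^{4j}\le C.$$

Summing over $l$ shows that $P_\omega$ is well defined and gives (3.2). It also gives

$$E_\omega\big[g_k^2+(X-x_k)^2;\ X\notin\{x_l\}\big]\le Cg_k^2e^{-2m_k}, \tag{3.5}$$

and shows that the nonprincipal points have probability at most $Ce^{-Dm_k}$. For interior $k$ we have $\lambda(x_{k\pm(D+1)})\le e^{-Dm_k}$, with geometric decay beyond these points. This proves (3.4).

Next,

$$\lambda(x_{k+1})\ge e^{-m_k}\ \text{ for }\omega\in[\sigma_k,\tau_k],\qquad \lambda(x_{k-1})\ge e^{-m_{k-1}}\ \text{ for }\omega\in[\tau_{k-1},\sigma_k]. \tag{3.6}$$

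Since $V_*\ge g_l^2P_\omega(x_l)P_\omega(x_{l+1})$ for every $l$, the first part of (3.3) follows. Decomposing the variance according to whether $X\in\{x_l\}$, we get the second part from (3.2) and (3.5).

For $\omega\ge\omega_+$ the sequence $e^{\omega x_k-\varphi(x_k)}$ is increasing, so the normalizing sum diverges. The natural parameter space is thus open. Hence the mean ranges over the interior of the convex hull of the support, which is $\boldsymbol R$. □

In the next two proofs, constants may also depend on $M$ and $n$, but not on $k$ or $\omega$.

**LEMMA 3.2.** *The estimator $\bar X_n$ is admissible in $\{P_\omega\}$ for $n\le N$, and in $\{P^0_\omega\}$ for every $n$.*

PROOF. Let $h$ satisfy (2.1). Since (2b) holds, $H$ is nonnegative and nondecreasing, and (2.3) and (2.4) hold.

Fix an interior $k$, and write $m,g,\gamma$ for $m_k,g_k,\gamma_k$. Put

$$\Delta_k=H(\tau_k)-H(\tau_{k-1}),\qquad \eta=\frac1{2(N+1)}.$$

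We first prove that

$$H'(\sigma_k)\le Ce^{-\eta m}(g\Delta_k+1). \tag{3.7}$$

Let $\tilde h=h-H(\sigma_k)$ and $Z=(S-nx_k)/g$. Let $\mathcal E$ be the event that all $n$ observations lie in $B_k$, and let $\mathcal Z$ be the set of values of $Z$ on $\mathcal E$. Then $0\in\mathcal Z\subset[-n(D+1),n(D+1)]$.

Distinct elements of $\mathcal Z$ differ by at least $\eta$. For $\{P^0_\omega\}$ this is clear, since they are integers. For $\{P_\omega\}$ they have the form $i+j\gamma$ with integers $i$ and $0\le j\le n\le N$. Because $m\ge2N$, we have $\eta\le j\gamma\le1-\eta$ for $1\le j\le N$, which gives the claim.

By (2.3) and (3.2), $E_\omega\tilde h^2\le Cg^2$ on $J_k$. The choice of $D$ gives $g^2e^{-Dm/4}\le Ce^{-m}$. Hence, by (3.2), (3.4) and Hölder's inequality, for $\omega\in J_k$,

$$|E_\omega[\tilde h;\mathcal E^c]|\le Cge^{-Dm/2}\le C/g,\qquad |E_\omega[gZ\tilde h;\mathcal E^c]|\le Cg^2e^{-Dm/4}\le Ce^{-m}. \tag{3.8}$$

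Define

$$a_z=E_{\sigma_k}[\tilde h;\ \mathcal E,\ Z=z],\qquad F(t)=\sum_{z\in\mathcal Z}a_ze^{zt}.$$

As $\omega$ runs through $J_k$, the variable $t=g(\omega-\sigma_k)$ runs through $[-m,m]$. Changing the measure from $P_\omega$ to $P_{\sigma_k}$ gives

$$E_\omega[\tilde h;\mathcal E]=\left\{\frac{P_\omega(x_k)}{P_{\sigma_k}(x_k)}\right\}^nF(t).$$

Since $H$ is monotone, $|E_\omega\tilde h|\le\Delta_k$ on $J_k$. So (3.2) and (3.8) yield

$$|F(t)|\le C(\Delta_k+1/g)\qquad\text{for }|t|\le m.$$

Let $q$ be the number of elements of $\mathcal Z$, which is bounded. The values $F(m-j/q)$, $j=0,\dots,q-1$, are obtained from the numbers $a_ze^{zm}$ by the Vandermonde matrix with nodes $e^{-z/q}$. These nodes are bounded and uniformly separated, so the inverse matrix is bounded. The same argument applies at the points $-m+j/q$. We obtain

$$|a_z|e^{|z|m}\le C(\Delta_k+1/g)\qquad\text{for all }z\in\mathcal Z.$$

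Since $E_{\sigma_k}\tilde h=0$, we have $H'(\sigma_k)=E_{\sigma_k}[gZ\tilde h]$. By (3.8),

$$H'(\sigma_k)\le g\sum_{z\in\mathcal Z}za_z+Ce^{-m}.$$

The term $z=0$ vanishes and all other terms have $|z|\ge\eta$. This proves (3.7).

For large $m$, at least $L_m/2$ indices of block $m$ are interior, and each of them satisfies $H'(\sigma_k)\ge H(\sigma_0)^2/2$. Let $k'$ be the first index of block $m+1$. The length contributed by that block shows that $\omega_+-\sigma_{k'}\ge2/(m+1)^2$. Therefore, by (2.4), the sum of $\Delta_k$ over block $m$ is at most $H(\sigma_{k'})\le(m+1)^2$. Also $g/L_m\le m^3$. Averaging (3.7) over the interior indices of block $m$, we get

$$H(\sigma_0)^2\le Ce^{-\eta m}\{m^3(m+1)^2+1\}.$$

Letting $m\to\infty$ gives $H(\sigma_0)=0$. Then $H$ vanishes on $(-\infty,\sigma_0]$, and (2.1) gives $h=0$. □

**LEMMA 3.3.** *In $\{P_\omega\}$, the estimator $\bar X_{N+1}$ is inadmissible.*

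PROOF. Let $n=N+1$ and $p_k=P_\omega(x_k)$. Put

$$\kappa_k(\omega)=\mathrm{Cov}_\omega(X,1\{X>x_k\}).$$

If $X'$ is an independent copy of $X$, then

$$\kappa_k=E_\omega[X-X';\ X'\le x_k<X]=E_\omega[\theta-X;\ X\le x_k].$$

Consequently

$$\kappa_k\ge g_kp_kp_{k+1},\qquad \kappa_k\ge P_\omega(X\le x_k)P_\omega(X>x_k),\qquad \kappa_k\ge(\theta-x_k)_+\,p_k. \tag{3.9}$$

Let $\mathcal K=\{k\ge0:m_{k-1}=m_k\}$. For $k\in\mathcal K$ define the disjoint events

$$A_k=\{X_1=\dots=X_N=y_k,\ X_{N+1}=y_{k-1}\},$$

and put $\rho_k=P_{\sigma_k}(A_k)/P_{\sigma_k}(x_k)^n$. At $\omega=\sigma_k$, the probabilities of $y_k$ and $y_{k-1}$ relative to that of $x_k$ are $e^{-(2+\gamma_k)m_k}$ and $e^{-(3-\gamma_k)m_k}$. Hence $\rho_k\ge e^{-3nm_k}$. Since $e^3<25$, it follows that $\rho_kd_k^2\ge1$.

By (3.1),

$$P_\omega(A_k)=\rho_kU_k(\omega),\qquad\text{where }U_k(\omega):=p_k^n\,e^{d_k(\omega-\sigma_k)}.$$

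Thus the statistic $u_k:=1_{A_k}/(\rho_kd_k)$ satisfies

$$E_\omega u_k^2\le U_k,\qquad \mathrm{Cov}_\omega(S,u_k)=U_k\Big\{1-\frac{n(\theta-x_k)}{d_k}\Big\}. \tag{3.10}$$

Comparing $p_k$ with $p_{k+1}\le1$ gives $p_k\le\min\{1,e^{-g_k(\omega-\tau_k)}\}$. Since $g_k\ge d_k$ and $n\ge2$, for every $\omega$ we have

$$U_k\le p_k^2\,e^{1+d_k(\omega-\tau_k)}\le e\,p_k .$$

Together with (3.9) and (3.10), this gives

$$\mathrm{Cov}_\omega(S,u_k)\ge U_k-\frac{3n}{d_k}\kappa_k. \tag{3.11}$$

For $k\ge0$, let $b_k=e^{m_k}/g_k$ if $k$ is the first or the last index of a block, and let $b_k=0$ otherwise. Define

$$f(x)=\sum_{k\ge0}\Big(\frac{3n}{d_k}+b_k\Big)1\{x>x_k\},\qquad h=f(X_1)+\sum_{k\in\mathcal K}u_k .$$

The function $f$ is bounded, because $2\sum_{k\ge0}1/d_k=\omega_+$ and $Q>e$. The $u_k$ have disjoint supports and $\sum U_k\le e$, so their series converges in $L^2(P_\omega^n)$. From (3.10) and (3.11) we obtain

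$$E_\omega h^2\le CP_\omega(X>x_0)+2\sum_{k\in\mathcal K}U_k,\qquad H'(\omega)\ge\sum_{k\in\mathcal K}U_k+\sum_{k\ge0}b_k\kappa_k. \tag{3.12}$$

It remains to show that $H'(\omega)\ge cP_\omega(X>x_0)$ for all $\omega$. There are three cases.

- Let $\omega\in J_k$ with $k\in\mathcal K$. Then $d_k|\omega-\sigma_k|\le1$, so $U_k\ge c$ by (3.2).
- Let $\omega\in J_k$ with $k\ge0$ and $k\notin\mathcal K$. Then $k-1$ ends a block and $k$ begins one. By (3.2), (3.6) and (3.9), $b_{k-1}\kappa_{k-1}+b_k\kappa_k\ge c$.
- Let $\omega\le\tau_{-1}$. By stochastic monotonicity and (3.2), $P_\omega(X\le x_0)\ge P_{\tau_{-1}}(x_0)\ge c$. Hence $b_0\kappa_0\ge cP_\omega(X>x_0)$ by (3.9).

Therefore $E_\omega h^2\le CH'(\omega)$ for all $\omega$. A small positive multiple of $h$ satisfies (2.1). □

PROOF OF THEOREM 3.1. Parts (I) and (II) follow from Lemmas 3.2 and 3.3 and Theorem 2.1 (I). By (3.3), on $J_k$ both $V/V_*$ and $V^0/V_*$ differ from 1 by at most $Ce^{-m_k}$, where $C$ does not depend on $M$. Also $g_k^2e^{-m_k}\to\infty$ as $k\to\infty$. Taking $M$ sufficiently large gives (III). □

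REMARKS. (i) Both families satisfy conditions (2g) and (2i) of [8]. Thus, when the assumption of finite limits is dropped from Theorem 2.2 of [8], its conclusion can hold for exactly the first $N$ sample sizes.

(ii) No necessary and sufficient condition for admissibility of $\bar X_n$, covering all one-parameter exponential families, can be free of $n$. For each fixed $n\ge2$, no such condition can be unchanged when $V(\omega)$ is replaced by an asymptotically equivalent function at the finite endpoint and by a comparable one elsewhere. In particular, the condition $(\omega_-,\omega_+)=\boldsymbol R$ is not necessary.

(iii) For fixed $n>N$, the proof of Lemma 3.3 gives a reduction in risk which is bounded away from zero on $[\tau_{-1},\omega_+)$.

(iv) The weights in these families are irregular by design. We do not obtain a criterion which decides admissibility in every given family.

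## 4. Sharpness of the lower bound for the minimax risk

We now consider a general model with $\theta\in\boldsymbol R$, and let $V(\theta)$ be the reciprocal of its Fisher information. Let $r_n^*$ be the minimax quadratic risk for $n$ observations, and put

$$v_\infty=\liminf_{\theta\to\infty}V(\theta),\qquad v^*=\sup_\theta V(\theta).$$

Suppose that, on some half-line $(\theta_0,\infty)$, the expectation of every bounded estimator is locally absolutely continuous and the Cramér-Rao inequality holds a.e. Then Theorem 2.1 of [8] gives

$$nr_n^*\ge v_\infty. \tag{4.1}$$

It is remarked in [8] that, in a regular model with $v_\infty<v^*$, equality fails for all large $n$. The following theorem shows that there is no other restriction on the set of $n$ for which equality holds. In particular, there is no analogue of Theorem 2.1 (I).

**THEOREM 4.1.** *Let $B$ be any set of positive integers. There is a model on $\boldsymbol R$, continuously differentiable in quadratic mean, with $0<V(\theta)<\infty$ and $v_\infty=v^*=1$, in which equality holds in* (4.1) *if and only if $n\in B$. If $B$ is finite, there is also such a model with $v_\infty=1<v^*$.*

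PROOF. For a positive integer $m$, the sequence $ne^{-n/m}$ has its unique maximum $m/e$ at $n=m$. So for each $m\notin B$ we can choose $0<\alpha_m<\beta_m$ and $0<\varepsilon_m<1$ such that

$$\alpha_m^2>e/m,\qquad \beta_m^2\,ne^{-n/m}\le1-\varepsilon_m\quad\text{for all }n\ne m .$$

Take intervals $\Theta_m=[c_m-\beta_m,c_m+\beta_m]\subset(-\infty,-1)$, $m\notin B$, at mutual distances at least 1. Choose functions $q$ and $s$ satisfying the following conditions.

(4a) $\sqrt q$ is smooth and vanishes outside the intervals $\Theta_m$. On $\Theta_m$ we have $0\le q\le e^{-1/m}$, with $q=e^{-1/m}$ for $|\theta-c_m|\le\alpha_m$.

(4b) $s$ is smooth, $0<s\le1$, and $s=1$ on $[0,\infty)$. On $\Theta_m$ we have $s^2\le\varepsilon_m(1-e^{-1/m})/2$.

With probability $1-q(\theta)$, an observation is drawn from the normal distribution with mean $\theta$ and variance $s(\theta)^2$. Otherwise it is a symbol $*_m$, where $\Theta_m$ is the interval containing $\theta$.

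This model is continuously differentiable in quadratic mean, with

$$\frac1V=\frac{(1-q)\{1+2(s')^2\}}{s^2}+\frac{4\{(\sqrt q)'\}^2}{1-q}\ge1 .$$

For $\theta\ge0$ it is the normal model with unit variance. Hence $v_\infty=v^*=1$, and (4.1) applies.

Let $n=m\notin B$. Under each of the two values $\theta=c_m\pm\alpha_m$, the whole sample consists of $*_m$ with probability $e^{-1}$. Whatever estimate is made on this event, the average of the two losses is at least $\alpha_m^2$. Therefore $r_m^*\ge\alpha_m^2/e>1/m$.

Let $n\in B$, and let $K$ be the number of real observations. Let $T$ be their mean if $K\ge1$, and let $T=c_m$ if the whole sample consists of $*_m$. Outside the intervals $\Theta_m$, the risk of $T$ is $s^2/n\le1/n$. For $\theta\in\Theta_m$ we have

$$E_\theta[K^{-1};K\ge1]\le2E_\theta\Big[\frac1{K+1}\Big]\le\frac2{(n+1)(1-q)} .$$

Since $n\ne m$, it follows that

$$R(\theta,T)\le\beta_m^2e^{-n/m}+\frac{2s^2}{(n+1)(1-e^{-1/m})}\le\frac{1-\varepsilon_m}n+\frac{\varepsilon_m}n=\frac1n .$$

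Thus $nr_n^*=1$.

If $B$ is finite, choose $0<\beta<1$ with $2\beta^2\le1/n$ for all $n\in B$. Add one more interval, of half-length $\beta$, with its own symbol. On this interval take $s=\beta$ and $q<1$, with $q=1-\beta^2/2$ near the center. Then $V=2$ at the center. The risk of $T$ on the new interval is at most $2\beta^2$, and the rest of the proof is unchanged. □

EXAMPLE 4.1. Taking $B$ to be the set of primes, we obtain a smooth model in which the bound (4.1) is sharp exactly when the sample size is prime.
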